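# GREEDY STREAMING SIMULATION WITH DECISION-DEPENDENT DATA: A SHARP THRESHOLD FOR THE SIMULATION BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the repeated optimization of a queueing system whose input data depend on the decisions taken, through censoring, balking or changes in demand. We show that a greedy policy can explore through its own Monte Carlo error. It is enough to stop each simulation once it has produced as many events of some type, or as much exposure to them, as the real system has. With finitely many decisions and unknown event rates, light-tailed outputs and a unique optimum, this rule gives logarithmic regret. The regret is bounded if the optimal decision is informative about every rate. The rule is sharp: multiplying its limits by any $a>1$ gives polynomial regret for some $M/D/c$ queue. We also consider nonnegative congestion costs when each of countably many decisions has its own nonparametric Poisson input. Under moment, growth and nondegeneracy conditions, we determine the critical number of replications per observation, the leading constant of the regret below it, and the exponent of the regret above it.

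## 1 INTRODUCTION

Simulation models are increasingly refitted while the system they describe is in operation. In each period the analyst updates the inputs, simulates the available decisions and implements the one that looks best. When that decision also determines what is observed, this loop can fail. A good decision that looks bad on early data is never used, so the data that would correct the error are never collected (Borkar and Varaiya 1979). The usual remedy is an exploration device, such as a biased estimator or scheduled experiments (Kumar and Becker 1982; Graves and Lai 1997).

Much of the streaming simulation literature treats data that do not depend on the decision. Wu, Wang, and Zhou (2024) study ranking and selection in this setting, and He, Shanbhag, and Song (2024) study stochastic approximation. Liu, Lin, and Zhou (2021) allow decision-dependent data and prove convergence of a Bayesian gradient method. Gibbons, Grant, and Szechtman (2023) consider censored demand in bike sharing.

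Our starting point is Lambert et al. (2025), who analyze greedy staffing of an $M/G/c$ queue with decision-independent arrivals. They bound its regret by $O(\log n)$ when the simulation budget grows at least linearly. They name censoring, heterogeneous customer behavior and decision-dependent arrivals as settings in which a greedy policy may have to give way to one that explores. The working paper they announce on this subject was not available for comparison.

In the bandit literature, Slivkins, Xu, and Zuo (2025) characterize through an identifiability condition when an exact greedy policy succeeds. Li et al. (2026) use the randomness of model training for exploration. The closest work to ours is on bootstrap exploration. Osband and Van Roy (2015) and Kveton et al. (2019) show that plain resampling of rewards can have linear regret, and they repair it with artificial rewards. Kveton et al. also give the heuristic that resampling variance should exceed sampling variance. We use their form of the regret decomposition of Agrawal and Goyal (2013). Regret exponents given by ratios of divergences appear in Fan and Glynn (2021), for misspecified bandit algorithms.

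In this paper we keep the greedy policy and choose only its simulation budget. We assume a unique optimal decision and prove three results.

1. For finitely many decisions and unknown event rates, with light-tailed outputs, a stopping rule with no tuning parameter gives $O(\log n)$ regret. The rates may be shared between decisions and observed under censoring, and the objective need not be monotone or convex. The regret is bounded if the optimal decision is informative about every rate (Theorem 1).
2. If the limits in this rule are multiplied by $a>1$, the regret exponent can be arbitrarily close to $1-1/a$ (Theorem 2).
3. Suppose that each decision has its own nonparametric Poisson input and receives about $a$ replications per observed period. For nonnegative costs satisfying Assumption 2 and a nondegeneracy condition, we find the critical ratio $a^*$. The regret is $O(\log n)$ with an explicit leading constant for $a<a^*$, and is $n^{1-a^*/a+o(1)}$ for $a\ge a^*$ (Theorem 3). If expected cost increases with demand, then $a^*>1$ (Theorem 4).

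Section 2 describes the two input models and Section 3 gives the policy. Section 4 states and proves the results, with one technical lemma deferred to Appendix A. Section 5 applies them to queues.

## 2 PROBLEM STATEMENT

A system is operated over periods $n\in\mathbb N$, each of unit length and started from the same state. At the start of period $n$ we choose a decision $c_n\in\mathscr C$, such as a number of servers, where $|\mathscr C|\ge2$. Let $X$ be a performance measure for one period, let $\alpha(c;\cdot)$ be its mean under a given input, and let $\alpha(c)$ be its mean under the true input. The objective is $f(c)=\alpha(c)+\beta(c)$, where $\beta$ is known.

We assume that $f$ has a unique minimizer $c^{(1)}$, and let $c^{(2)}$ be a second-best decision. Write $f_i=f(c^{(i)})$, $\Delta_c=f(c)-f_1$ and $\Delta=f_2-f_1$. The expected cumulative regret is
$$R_n=\sum_{t=1}^n\mathbb E[\Delta_{c_t}].$$

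**The shared-rate model.** The set $\mathscr C$ is finite. There are $d$ event types, with unknown rates $\lambda\in(0,\infty)^d$. A period produces an output $X\in\mathbb R$, a count $N_j\in\{0,1,\dots\}$ of events of each type, and an exposure $S_j\ge0$ to each type. For example, $N_j$ may count admitted customers, with $S_j$ the time during which admission was possible. Let $\mathbb P_{c,\eta}$ be the law of $(X,N,S)$ under decision $c$ and rates $\eta\in(0,\infty)^d$. We require that
$$\frac{d\mathbb P_{c,\eta}}{d\mathbb P_{c,\lambda}}=\prod_{j=1}^d\Big(\frac{\eta_j}{\lambda_j}\Big)^{N_j}e^{-(\eta_j-\lambda_j)S_j}.\tag{1}$$
This is the likelihood of the multiplicative intensity model (Aalen 1978; Brémaud 1981). Given the past and $c_n$, period $n$ has law $\mathbb P_{c_n,\lambda}$. Only its counts and exposures need to be observed.

**The nonparametric model.** The set $\mathscr C$ is finite or countably infinite. Each customer has a mark in a standard Borel space $\mathscr Z$, such as an arrival time together with a service time. Under decision $c$, the marks in a period form a Poisson process with an unknown finite intensity measure $\nu_c$. This process is observed, and is drawn independently of the past. No relation between the $\nu_c$ is assumed. Given $c$ and a finite multiset $Y$ of marks, the simulator returns a possibly random output $X$. We write $\mathbb E_{c,\mu}$ for expectation when $Y$ is Poisson with intensity $\mu$. If $\mathscr Z$ is a single point, each decision simply has its own unknown arrival rate.

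## 3 DECISION-MAKING POLICY

Consider first the shared-rate model. Let $K_j(n)$ be one plus the total count of type $j$ observed before period $n$, and let $U_j(n)$ be one plus the total exposure. We estimate $\lambda_j$ by $\bar\lambda_j(n)=K_j(n)/U_j(n)$.

Fix a multiplier $a\ge1$. For each $c$, generate independent replications $(X^i,N^i,S^i)$ from $\mathbb P_{c,\bar\lambda(n)}$ until
$$\tau=\min\Big\{m\ge1:\ \sum_{i\le m}N_j^i\ge aK_j(n)\ \text{ or }\ \sum_{i\le m}S_j^i\ge aU_j(n)\ \text{ for some }j\Big\}.\tag{2}$$
We call the choice $a=1$ the *matched budget*. Replications are independent across decisions and periods, and ties are broken by a fixed rule.

**Algorithm 1: Greedy policy with a data-driven budget**

**for** $n\in\mathbb N$ **do**
- Set $\bar\lambda_j(n)=K_j(n)/U_j(n)$ for each $j$
- **for** $c\in\mathscr C$ **do**
  - Simulate from $\mathbb P_{c,\bar\lambda(n)}$ until the time $\tau$ in (2)
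  - Set $\bar X_n(c)=\tau^{-1}\sum_{i\le\tau}X^i$ and $\bar f_n(c)=\bar X_n(c)+\beta(c)$
- **end**
- Implement $c_n=\operatorname{argmin}_c\bar f_n(c)$ and record its counts and exposures

**end**

In the nonparametric model we use a deterministic budget. Let $k_n(c)$ be the number of uses of $c$ before period $n$, and suppose that $k_n(c)=k\ge1$. The estimate $\bar\nu_{c,k}$ puts mass $1/k$ on each customer observed under $c$. We let $\bar X_n(c)$ be the average of $m_k\ge1$ independent replications with this intensity, where
$$m_k/k\to a\in(0,\infty].\tag{3}$$
An unused decision has $\bar X_n(c)=0$. As before, $c_n$ minimizes $\bar f_n(c)=\bar X_n(c)+\beta(c)$.

## 4 ASYMPTOTIC RESULTS

Section 4.1 bounds the regret of the matched budget, and Section 4.2 shows that this budget cannot be enlarged. Section 4.3 treats the nonparametric model.

Throughout, $\mathrm{kl}(x,y)=x\log(x/y)-x+y$, and $\mathscr F_n$ is the information available at the start of period $n$. The letter $C$ denotes a finite positive constant, which may depend on the instance and may change between lines. We put
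$$Z_n=\bar f_n(c^{(1)}),\qquad W_n=\min_{c\ne c^{(1)}}\bar f_n(c).$$
Given a level $\ell\in(f_1,f_2)$, a period with $c_n\neq c^{(1)}$ is a *type I error* if $W_n>\ell$, and a *type II error* otherwise. A type I error has $Z_n>\ell$, and a type II error has $\bar f_n(c_n)\le\ell$.

### 4.1 Logarithmic Regret of the Matched Budget

Let $J(c)=\{j:\mathbb E_{c,\lambda}[S_j]>0\}$ be the set of types exposed by $c$. Put $\Sigma=|X|+\sum_j(N_j+S_j)$.

**Assumption 1** Every $J(c)$ is nonempty, and there is $\theta_0>0$ with $\mathbb E_{c,\lambda}[e^{\theta_0\Sigma}]<\infty$ for all $c$.

The right side of (1) has mean one for every $\eta$. It follows that $N_j=S_j=0$ almost surely for $j\notin J(c)$. Differentiating at $\eta=\lambda$ also gives $\mathbb E_{c,\lambda}[N_j]=\lambda_j\mathbb E_{c,\lambda}[S_j]$. Since $J(c)$ is nonempty, $\tau$ is finite almost surely. We write $U(c,n)=\min_{j\in J(c)}U_j(n)$, and omit $n$ when it is clear.

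The first lemma covers periods in which the estimates are close to the truth.

**Lemma 1** Let Assumption 1 hold, and let $a\ge1$ and $\varepsilon>0$. There are $\delta\in(0,1]$ and $\gamma>0$ such that, whenever $|\log(\bar\lambda_j/\lambda_j)|\le\delta$ for all $j\in J(c)$,
$$\mathbb P\big(|\bar X_n(c)-\alpha(c)|>\varepsilon\mid\mathscr F_n\big)\le Ce^{-\gamma U(c,n)}.$$

*Proof of Lemma 1.* The law $\mathbb P_{c,\eta}$ depends only on the coordinates in $J(c)$. By dominated convergence, the ratio (1) tends to one in $L^2(\mathbb P_{c,\lambda})$ as $\eta\to\lambda$. For small $\delta$, the Cauchy–Schwarz inequality therefore gives
$$|\alpha(c;\bar\lambda)-\alpha(c)|\le\varepsilon/2,\qquad \mathbb E_{c,\bar\lambda}[e^{\theta_0\Sigma/2}]\le C.$$
By Chernoff's bound, the average of the first $m$ outputs differs from $\alpha(c)$ by more than $\varepsilon$ with probability at most $2e^{-\gamma_1m}$, for a constant $\gamma_1>0$.

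Each limit in (2) with $j\in J(c)$ is at least $bU(c)$, where $b=\min\{1,e^{-1}\min_j\lambda_j\}$. For a small constant $\kappa>0$, Markov's inequality gives
$$\mathbb P(\tau\le\kappa U(c)\mid\mathscr F_n)\le C^{\kappa U(c)}e^{-\theta_0bU(c)/2}\le e^{-\theta_0bU(c)/4}.$$
Adding the sum of $2e^{-\gamma_1m}$ over $m>\kappa U(c)$ completes the proof. □

Next we measure how misleading the real data can ever be. Given $\delta_1>0$, call type $j$ *inaccurate* in period $n$ if $|\log(\bar\lambda_j(n)/\lambda_j)|>\delta_1$. Define
$$G_j(n)=\mathrm{kl}\big(K_j(n),\lambda_jU_j(n)\big),\qquad G=\sup_n\sum_{j\text{ inaccurate in period }n}G_j(n).$$
The function $\mathrm{kl}(u,1)/(1+u)$ is bounded away from zero on $|\log u|>\delta_1$. Hence
$$K_j(n)+U_j(n)\le CG_j(n)\le CG\quad\text{whenever $j$ is inaccurate.}\tag{4}$$
Let $h_j(n)$ be the number of periods $t<n$ with $j\in J(c_t)$.

**Lemma 2** Under Assumption 1, $\mathbb E[e^{\rho G}]<\infty$ for every $\rho<1$. There are also a constant $s_0>0$ and a random variable $\Xi\ge0$ with an exponential tail such that $U_j(n)\ge s_0h_j(n)-\Xi$ for all $j$ and $n$.

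*Proof of Lemma 2.* We use the method of mixtures (Robbins 1970). Fix $J'\subseteq\{1,\dots,d\}$ and set $\eta_j=\lambda_j$ outside $J'$. The product of (1) over the observed periods is a martingale with mean one. Integrating each $\eta_j$, $j\in J'$, against $e^{-\eta_j}d\eta_j$ gives the mean-one martingale
$$M_{J'}(n)=\prod_{j\in J'}\lambda_je^{-\lambda_j}\,\frac{\Gamma(K_j)\,e^{\lambda_jU_j}}{(\lambda_jU_j)^{K_j}}\ \ge\ \prod_{j\in J'}\lambda_je^{-\lambda_j}K_j^{-1/2}e^{G_j},$$
where we used $\Gamma(K)\ge K^{-1/2}(K/e)^K$.

Let $\rho'\in(0,1)$. If $J'$ is the set of inaccurate types in period $n$, then (4) gives $M_{J'}(n)\ge C^{-1}\exp(\rho'\sum_{j\in J'}G_j)$. Ville's maximal inequality and a union bound over $J'$ yield $\mathbb P(G>z)\le Ce^{-\rho'z}$. Taking $\rho'>\rho$ proves the first claim.

For the second, define $s_0$ by $e^{-s_0}=\max_{c,\,j\in J(c)}\mathbb E_{c,\lambda}[e^{-S_j}]<1$. Then $\exp(s_0h_j(n)-U_j(n))$ is a supermartingale. Thus $\Xi=\sup_{n,j}(s_0h_j(n)-U_j(n))^+$ satisfies $\mathbb P(\Xi>z)\le de^{-z}$. □

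The next lemma is the main step. It shows that the simulation can undo an error in the data at a strictly smaller exponential cost than that of the error itself.

**Lemma 3** Let Assumption 1 hold, let $a=1$ and $\varepsilon>0$, and take $\delta$ from Lemma 1. There are $\delta_1\in(0,\delta]$ and $\rho\in(0,1)$ such that, for all $n$,
$$p_n:=\mathbb P(Z_n\le f_1+\varepsilon\mid\mathscr F_n)\ge C^{-1}e^{-\rho G}.$$

*Proof of Lemma 3.* Put $c=c^{(1)}$, condition on $\mathscr F_n$, and let $j$ range over $J(c)$. Write
$$u_j=\bar\lambda_j/\lambda_j,\qquad e_j=|\log u_j|+|u_j-1|,\qquad s_j=\mathbb E_{c,\lambda}[S_j],$$
so that $G_j=\lambda_jU_j\,\mathrm{kl}(u_j,1)$. We will use the fact that, for every $t>0$,
$$r(t):=\sup_{|\log u|>t}\frac{\min\{1,u\}\,\mathrm{kl}(1,u)}{\mathrm{kl}(u,1)}<1.\tag{5}$$
Indeed, the denominator minus the numerator is $(u+1)\log u-2(u-1)>0$ for $u>1$, and is $2u\log u+1-u^2>0$ for $u<1$. The ratio is continuous away from $u=1$ and tends to zero at $0$ and $\infty$.

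*Step 1: a typical simulation under the true rates.* Let $\zeta\in(0,1/2)$. Let $\mathscr G$ be the event that, for all $m\ge1$ and all $j$,
$$\sum_{i\le m}X^i\le m(\alpha(c)+\varepsilon),\qquad\Big|\sum_{i\le m}N_j^i-m\lambda_js_j\Big|\le\zeta m\lambda_js_j+H,\qquad\Big|\sum_{i\le m}S_j^i-ms_j\Big|\le\zeta ms_j+H.$$
Suppose that the replications are drawn from $\mathbb P_{c,\lambda}$. The first condition has positive probability, since it asks a random walk with negative drift to stay nonpositive. By the strong law, the probability of the other conditions tends to one as $H\to\infty$. We fix $H$ so that $\mathbb P_{c,\lambda}(\mathscr G)>0$.

No limit in (2) has been reached after $\tau-1$ replications, and $K_j=\lambda_ju_jU_j$. Therefore, on $\mathscr G$,
$$\tau s_j\le(1+2\zeta)U_j\min\{1,u_j\}+C.\tag{6}$$

*Step 2: change of measure.* By (1), the log-likelihood ratio of $\lambda$ against $\bar\lambda$ for the stopped simulation is $\Lambda=\sum_j\Lambda_j$, where
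$$\Lambda_j=-\log u_j\sum_{i\le\tau}N_j^i+\lambda_j(u_j-1)\sum_{i\le\tau}S_j^i.$$
Wald's likelihood ratio identity gives $p_n\ge\mathbb E_{c,\lambda}[e^{-\Lambda};\mathscr G]$. It thus suffices to show that $\Lambda\le\rho G+C$ on $\mathscr G$. On that event,
$$\Lambda_j\le\tau s_j\lambda_j\big(\mathrm{kl}(1,u_j)+\zeta e_j\big)+Ce_j.\tag{7}$$

*Step 3: bounding each term.* Below, $C$ may depend on $\delta_1$ and $\zeta$. The constant $C_{\delta_1}$ does not depend on $\zeta$, and $C_\delta$ depends on neither.

Suppose that $j$ is inaccurate. Then $e_j\le C_{\delta_1}\mathrm{kl}(1,u_j)$. Moreover, any fixed multiple of $e_j$ is at most $\zeta G_j+C$. For $u_j>1$, this holds because $G_j\ge\lambda_j\mathrm{kl}(u_j,1)$, which is superlinear in $u_j$. For $u_j<1$, it follows from (4) and the bound $e_j\le1+\log(\lambda_jU_j)$, which uses $K_j\ge1$. Substituting (6) into (7), and using (5) and $\mathrm{kl}(1,u_j)\le e_j$, we obtain
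$$\Lambda_j\le\big(r(\delta_1)+C_{\delta_1}\zeta\big)G_j+C.\tag{8}$$
If $|\log u_j|>\delta$, then (8) holds with $r(\delta)$ in place of $r(\delta_1)$.

Suppose instead that $j$ is accurate. Then $e_j\le3\delta_1$, and (7) gives $\Lambda_j\le6\delta_1\lambda_js_j\tau+C$.

*Step 4: summing the terms.* Suppose that some $i\in J(c)$ has $|\log u_i|>\delta$. By (6), $\tau\le2U_i/s_i+C\le C_\delta G_i+C$. The accurate types then contribute at most $C_\delta\delta_1G_i+C$ in total. Hence $\Lambda\le\rho G+C$ with
$$\rho=\max\{r(\delta_1),\ r(\delta)+C_\delta\delta_1\}+C_{\delta_1}\zeta.$$
Choosing first $\delta_1$ and then $\zeta$ small makes $\rho<1$.

Otherwise $|\log u_j|\le\delta$ for all $j\in J(c)$. If $U(c)$ exceeds a suitable constant, Lemma 1 gives $p_n\ge1/2$. If it does not, then (6) and (7) give $\Lambda\le C$. □

**Theorem 1** In the shared-rate model under Assumption 1, Algorithm 1 with $a=1$ satisfies
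$$R_n=O(\log n).$$
If $J(c)\subseteq J(c^{(1)})$ for every $c$, then $\sup_nR_n<\infty$.

*Proof of Theorem 1.* Take $\varepsilon=\Delta/3$ and $\ell=f_1+\varepsilon$, with $\delta_1$ and $\rho$ from Lemma 3.

*Type I errors.* Given $\mathscr F_n$, the variables $Z_n$ and $W_n$ are independent. Thus
$$\mathbb P(Z_n>\ell,\,W_n>\ell\mid\mathscr F_n)=\frac{1-p_n}{p_n}\,\mathbb P(Z_n\le\ell<W_n\mid\mathscr F_n)\le\frac{1-p_n}{p_n}\,\mathbb P(c_n=c^{(1)}\mid\mathscr F_n).$$
By Lemma 3, the total number $V_1$ of type I errors satisfies
$$\mathbb E[V_1]\le C\,\mathbb E\Big[e^{\rho G}\sum_n(1-p_n)\mathbb 1\{c_n=c^{(1)}\}\Big].$$
After $k$ uses of $c^{(1)}$, we have $U(c^{(1)})\ge s_0k-\Xi$. Once this exceeds the bound $CG$ in (4), no type in $J(c^{(1)})$ is inaccurate, and Lemma 1 gives $1-p_n\le Ce^{-\gamma(s_0k-\Xi)}$. The sum above is therefore at most $C(1+G+\Xi)$. Lemma 2 and Hölder's inequality give $\mathbb E[V_1]<\infty$.

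*Type II errors.* Such an error has $\bar X_n(c_n)\le\alpha(c_n)-2\varepsilon$. Let $V_2$ count those in which no type in $J(c_n)$ is inaccurate and $U(c_n,n)\ge(2/\gamma)\log n$. Lemma 1 gives $\mathbb E[V_2]\le C\sum_nn^{-2}<\infty$. In every other type II error, (4) and Lemma 2 show that some $j\in J(c_n)$ has
$$s_0h_j(n)\le CG+\Xi+(2/\gamma)\log n.\tag{9}$$
That period increases $h_j$ by one, and there are only $d$ types. So there is an integrable $V$ such that, for all $n$, at most $V+C\log n$ errors occur up to period $n$. This proves the first claim.

If $J(c)\subseteq J(c^{(1)})$ for all $c$, the type in (9) has $h_j(n)\ge n-1-V-C\log n$. Then (9) forces $n\le V'+C\log n$ for an integrable $V'$, and hence $n\le2V'+C$. The total number of errors is therefore integrable. □

The logarithmic order cannot be improved in general. Suppose that each decision has its own Poisson rate, and that some suboptimal decision would be optimal at another value of its rate. Then any policy with subpolynomial regret on all instances has regret at least of order $\log n$ (Lai and Robbins 1985).

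### 4.2 Polynomial Regret of Larger Budgets

Say that the *data are separate* if the conditional law of $\bar f_n(c)$ depends only on the observations made under $c$. We may then generate in advance an independent i.i.d. sequence of observations for each decision. Let $p_k(c,\ell)$ be the probability that the estimated objective of $c$ is at most $\ell$, when it is computed from, and conditioned on, the first $k$ observations of $c$.

**Lemma 4** Suppose that the data are separate. Suppose also that, almost surely, $p_i(c^{(2)},\ell)>0$ for all $i\ge0$ and $\sum_i(1-p_i(c^{(2)},\ell))<\infty$. Then, for all $k<n$,
$$R_n\ge C^{-1}(n-k)\,\mathbb P\big(p_k(c^{(1)},\ell)\le1/(2n)\big).$$

*Proof of Lemma 4.* Condition on the observation sequences. Let $Z'_1,\dots,Z'_n$ have the law of the estimated objective of $c^{(1)}$ after $k$ observations. Let $Q_i$ have the corresponding law for $c^{(2)}$ after $i$ observations, and take all these variables independent.

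Use $Z'_t$ in period $t$ if $k_t(c^{(1)})=k$. Use $Q_i$ in the first period in which $k_t(c^{(1)})=k$, $k_t(c^{(2)})=i$, and the estimates of all remaining decisions exceed $\ell$. Use fresh simulations everywhere else. Each variable is used at most once, and its use is decided before it is seen. The law of the policy is therefore unchanged.

Suppose that every $Z'_t>\ell$ and every $Q_i\le\ell$. Whenever $Q_i$ is used, $c^{(2)}$ is selected and its count increases. So in each period $t\le n$ with $k_t(c^{(1)})=k$, either a remaining decision has estimate at most $\ell$, or a new $Q_i$ is used. In both cases $c^{(1)}$ is not selected, and so it is used at most $k$ times. By independence of the observation sequences,
$$R_n\ge\Delta(n-k)\,\mathbb E\big[(1-p_k(c^{(1)},\ell))^n\big]\ \mathbb E\Big[\prod_{i\ge0}p_i(c^{(2)},\ell)\Big].$$
The last factor is positive, and $(1-1/(2n))^n\ge1/2$. □

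**Theorem 2** Let $a>1$ and $\omega<1-1/a$. There is an $M/D/c$ instance of the shared-rate model, satisfying Assumption 1, on which Algorithm 1 has $R_n\ge n^\omega$ for all large $n$.

*Proof of Theorem 2.* Let $\mathscr C=\{1,2\}$ and $d=2$. With $c$ servers, customers arrive at rate $\lambda_c$, so that $S_c=1$ and $J(c)=\{c\}$. Service times are longer than a period, and $X=(N_c-c)^+$ is the number of customers who wait. Choose $\beta\ge0$ so that $f(2)=f(1)+1$, and put $\ell=f(2)+1$. The data are separate. Simulations without arrivals show that $p_i(2,\ell)>0$. The strong law and Lemma 1 give the summability required by Lemma 4.

Put $z=\lambda_1+3$ and fix $u$ with $u\lambda_1>z$. Since $X\ge N_1-1$ and $\alpha(1)\le\lambda_1$, the event $\bar f_n(1)\le\ell$ requires an average simulated count of at most $z$.

After $k$ uses of decision 1, we have $U_1=k+1$. By Cramér's theorem, the event $E_k=\{\bar\lambda_1\ge u\lambda_1\}$ has probability $\exp\{-k(\lambda_1\mathrm{kl}(u,1)+o(1))\}$. A simulation that stops before replication $\lceil aU_1\rceil$ has average count above $K_1/U_1$, which exceeds $z$ on $E_k$. Chernoff's bound for $\lceil aU_1\rceil$ replications therefore gives
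$$p_k(1,\ell)\le\exp\{-ak\,\mathrm{kl}(z,u\lambda_1)\}\quad\text{on }E_k.$$
Applying Lemma 4 with $k=\lceil\log(2n)/(a\,\mathrm{kl}(z,u\lambda_1))\rceil$ yields
$$\liminf_{n\to\infty}\frac{\log R_n}{\log n}\ge1-\frac{\lambda_1\mathrm{kl}(u,1)}{a\,\mathrm{kl}(\lambda_1+3,u\lambda_1)}.\tag{10}$$
The right side tends to $1-1/a$ on letting $\lambda_1\to\infty$ and then $u\downarrow1$. □

### 4.3 Exact Regret with Nonparametric Inputs

We now consider the nonparametric model with the budget (3). Its data are separate.

**Assumption 2** The output $X$ is nonnegative. There are $q\ge1$ and constants $C_r$ such that $\mathbb E[X^r\mid c,Y]\le C_r|Y|^{qr}$ for all $r\in\mathbb N$, $c$ and $Y$. Moreover, $\sup_c\nu_c(\mathscr Z)<\infty$, $\beta\ge0$, and $\{c:\beta(c)\le t\}$ is finite for every $t$.

In particular, a period without customers has $X=0$. Two rate functions determine the regret. For a finite measure $\mu$ and a level $\ell>\beta(c)$, define
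$$D(\mu\|\nu)=\int\mathrm{kl}\Big(\frac{d\mu}{d\nu},1\Big)d\nu,\qquad I_c(\mu,\ell)=\sup_{\theta\ge0}\Big\{-\log\mathbb E_{c,\mu}\big[e^{-\theta(X+\beta(c)-\ell)}\big]\Big\},$$
with $D=\infty$ unless $\mu\ll\nu$. The first is the relative entropy between two Poisson processes. It measures how unlikely the real data are to resemble $\mu$. The second measures how unlikely a simulation from $\mu$ is to return an objective of at most $\ell$. It is finite, convex and hence continuous in $\ell>\beta(c)$. It is positive exactly when $\ell<\alpha(c;\mu)+\beta(c)$.

The *critical ratio* is
$$a^*=\inf\Big\{\frac{D(\mu\|\nu_{c^{(1)}})}{I_{c^{(1)}}(\mu,f_2)}:\ I_{c^{(1)}}(\mu,f_2)>0\Big\},\qquad\inf\emptyset=\infty.\tag{11}$$
The following estimates are proved in Appendix A.

**Lemma 5** Let Assumption 2 hold. Fix $c$, $\ell>\beta(c)$ and $\delta>0$, and let $\bar X_{(k)}$ be the Monte Carlo estimate after $k$ observations of $c$.

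(i) For every $r\in\mathbb N$, $\sup_k\mathbb E[\bar X_{(k)}^r]<\infty$ and $\mathbb P(|\bar X_{(k)}-\alpha(c)|>\delta)=O(k^{-r})$. If $\ell>f(c)$, then $\mathbb P(p_k(c,\ell)<1/2)$ decays exponentially in $k$.

(ii) We have $p_k(c,\ell)>0$, and $\mathbb P\big(|m_k^{-1}\log p_k(c,\ell)+I_c(\nu_c,\ell)|>\delta\big)$ decays exponentially in $k$.

(iii) Let $a<\infty$, $0<r<a^*/a$ and $\kappa>0$. Then $\mathbb E[p_k(c^{(1)},\ell')^{-r}]=O(e^{\kappa k})$ for every $\ell'<f_2$ sufficiently close to $f_2$.

**Theorem 3** Consider the nonparametric model under Assumption 2, with budget (3). Suppose that $\beta(c)\ne f_1$ for all $c\ne c^{(1)}$.

(i) If $a<a^*$, then
$$\lim_{n\to\infty}\frac{R_n}{\log n}=\frac1a\sum_{c\ne c^{(1)}:\ \beta(c)<f_1}\frac{\Delta_c}{I_c(\nu_c,f_1)}.$$

(ii) If $a^*<\infty$ and $a^*\le a\le\infty$, then
$$\lim_{n\to\infty}\frac{\log R_n}{\log n}=1-\frac{a^*}{a}.$$

*Proof of Theorem 3.*

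*Step 1: type I errors.* Take $v\in[0,1]$ with either $v=0$ or $va<a^*$. For $\ell\in((f_1+f_2)/2,f_2)$, write $p_k=p_k(c^{(1)},\ell)$. Let $Z$ be the estimated objective of $c^{(1)}$ after $k$ observations, and let $g_k$ be the conditional mean of $Z\mathbb 1\{Z>\ell\}$ given these observations. We claim that, for $\ell$ close enough to $f_2$,
$$\sum_k\mathbb E[g_kp_k^{-v}]<\infty.\tag{12}$$
Lemma 5(i) and the Cauchy–Schwarz inequality give $\sum_k\mathbb E[g_k]<\infty$. This covers both $v=0$ and the contribution of $\{p_k\ge1/2\}$. For $v>0$, choose $r\in(v,a^*/a)$ and put $w=r/(r-v)$. All moments of $g_k$ are bounded in $k$, so Hölder's inequality gives
$$\mathbb E[g_kp_k^{-v};\,p_k<1/2]\le C\,\mathbb E[p_k^{-r}]^{v/r}\,\mathbb P(p_k<1/2)^{1/(2w)}.$$
The last factor decays exponentially, uniformly over our range of $\ell$. Lemma 5(iii) with small $\kappa$ now proves (12). Fix such an $\ell$, different from every $\beta(c)$.

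In a type I error, $\beta(c_t)\le Z_t$ and $Z_t>\ell>0$, so $\Delta_{c_t}\le\sup_c\alpha(c)+Z_t\le CZ_t$. Condition on the observation sequences. Each period with $k_t(c^{(1)})=k$ and $W_t>\ell$ selects $c^{(1)}$ with probability at least $p_k$. The expected number of these periods up to $n$ is thus at most $\min\{n,1/p_k\}\le n^{1-v}p_k^{-v}$. Each has expected loss at most $Cg_k$. By (12), type I errors contribute $O(n^{1-v})$ to $R_n$.

*Step 2: type II errors.* These involve only the finitely many decisions with $\beta(c)<\ell$, so each has bounded loss. Taking $v=0$ gives $R_n=O(n)$, which is the upper bound in (ii) for $a=\infty$.

Now let $a<\infty$. Fix $c\ne c^{(1)}$, a level $\ell'\in(\beta(c),f(c))$ and $\delta>0$, and put $I=I_c(\nu_c,\ell')$. There is an integrable $V$ such that, for all $n$,
$$\#\{t\le n:\ c_t=c,\ \bar f_t(c)\le\ell'\}\le\frac{(1+\delta)\log n}{aI}+V.\tag{13}$$
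To see this, choose $b\in(aI/(1+\delta),aI)$. Decision $c$ is selected at most once at each value $k$ of its count. This bounds the selections with $k\le(1+\delta)\log t/(aI)$. By Lemma 5(ii), the number of $k$ with $p_k(c,\ell')>e^{-bk}$ is integrable. In every other period, the conditional probability of $\bar f_t(c)\le\ell'$ is at most $t^{-b(1+\delta)/(aI)}$, which is summable.

Hence $R_n=O(n^{1-v}+\log n)$. Letting $v$ approach $a^*/a$ proves the upper bound in (ii).

*Step 3: the upper bound in (i).* Here we take $v=1$, so that $R_n=O(\log n)$ and type I errors contribute $O(1)$. Let $t_0$ be the last period with $k_t(c^{(1)})<t/2$. Markov's inequality and the Borel–Cantelli lemma along $n=2^i$ show that $t_0<\infty$ almost surely.

For $\varepsilon>0$, let $V_\varepsilon$ count the periods with $k_t(c^{(1)})\ge t/2$ and $|Z_t-f_1|>\varepsilon$. By Lemma 5(i),
$$\mathbb E[V_\varepsilon]\le C\sum_t\sum_{k\ge t/2}k^{-3}<\infty.$$
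By (13), the expected number of type II errors up to $\min\{t_0,n\}$ is at most $C+C\,\mathbb E[\log\min\{t_0,n\}]$. This is $o(\log n)$ by dominated convergence. Every later type II error is either counted in $V_\varepsilon$ or has $\bar f_t(c_t)\le f_1+\varepsilon$. For small $\varepsilon$, the latter requires $\beta(c_t)<f_1$. Apply (13) with $\ell'=f_1+\varepsilon$, and let $\varepsilon,\delta\downarrow0$.

*Step 4: the lower bound in (i).* Fix $c\ne c^{(1)}$ with $\beta(c)<f_1$. Take $\varepsilon$ so small that $\ell'=f_1-2\varepsilon>\beta(c)$, and put $I=I_c(\nu_c,\ell')$. A period with $k_t(c^{(1)})\ge t/2$ and $\bar f_t(c)\le\ell'$ is either an error or is counted in $V_\varepsilon$. Therefore
$$\mathbb E\Big[\sum_{t\le n}p_{k_t(c)}(c,\ell')\,\mathbb 1\{k_t(c^{(1)})\ge t/2\}\Big]=O(\log n).$$
By Lemma 5(ii) and the Borel–Cantelli lemma, there is a random $\xi>0$ with $p_k(c,\ell')\ge\xi e^{-k(aI+\varepsilon)}$ for all $k$. Markov's inequality then shows that, with probability tending to one,
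$$(n-t_0)\,\xi\,e^{-k_n(c)(aI+\varepsilon)}\le(\log n)^2.$$
Thus $\liminf_n\mathbb E[k_n(c)]/\log n\ge1/(aI+\varepsilon)$. Let $\varepsilon\downarrow0$, multiply by $\Delta_c$ and sum over $c$.

*Step 5: the lower bound in (ii).* Take $\mu$ with $D=D(\mu\|\nu_{c^{(1)}})<\infty$ and $I_{c^{(1)}}(\mu,f_2)>0$. Choose $\ell'>f_2$ with $I=I_{c^{(1)}}(\mu,\ell')>0$, and choose a finite $b\in(0,aI)$. Let $E_k=\{p_k(c^{(1)},\ell')\le e^{-bk}\}$.

If the observations of $c^{(1)}$ had intensity $\mu$, Lemma 5(ii) would give $E_k$ probability tending to one. Their log-likelihood ratio against the true law would be $k(D+o(1))$ in probability. A change of measure therefore gives $\mathbb P(E_k)\ge e^{-k(D+o(1))}$.

Parts (i) and (ii) of Lemma 5 verify the hypotheses of Lemma 4 at level $\ell'$. Taking $k=\lceil\log(2n)/b\rceil$ yields $\liminf_n\log R_n/\log n\ge1-D/b$. Let $b\uparrow aI$ and $\ell'\downarrow f_2$, and optimize over $\mu$. □

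Thus extra simulation reduces the leading constant in proportion to $1/a$ until $a$ reaches $a^*$, after which the regret becomes polynomial. The ratio $a^*$ depends on the unknown input, so we next bound it.

**Theorem 4** Let Assumption 2 hold, and write $c=c^{(1)}$ and $\nu=\nu_c$.

(i) Suppose that $\alpha(c;\mu')\le\alpha(c;\mu)$ whenever $\mu'\le\mu$. Then $a^*\ge1+\log b$ for every $b\ge1$ with $\alpha(c;b\nu)+\beta(c)\le f_2$. In particular, $a^*>1$.

(ii) Suppose that $\mathscr Z$ is a single point, so that $\nu$ is a rate $\lambda>0$. Let $\sigma^2$ be the variance of $X$, and suppose that the derivative $\alpha'=\alpha'(c;\lambda)$ is nonzero. With the input and simulator of $c$ held fixed,
$$\limsup_{\Delta\downarrow0}a^*\le\frac{\sigma^2}{\lambda(\alpha')^2}.$$

*Proof of Theorem 4.* (i) Let $d\mu=u\,d\nu$ and $d\mu'=\min\{u,b\}\,d\nu$. Monotonicity gives $\alpha(c;\mu')+\beta(c)\le f_2$. A change of measure and Jensen's inequality give
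$$-\log\mathbb E_{c,\mu}[e^{-\theta X}]\le\theta\alpha(c;\mu')+D(\mu'\|\mu).$$
Hence $I_c(\mu,f_2)\le D(\mu'\|\mu)=\int_{\{u>b\}}\mathrm{kl}(b,u)\,d\nu$. For $u\ge b$,
$$\partial_u\mathrm{kl}(u,1)=\log u\ge\log b+1-b/u\ge(1+\log b)\,\partial_u\mathrm{kl}(b,u).$$
Integrating from $b$ gives $\mathrm{kl}(u,1)\ge(1+\log b)\,\mathrm{kl}(b,u)$. Therefore $D(\mu\|\nu)\ge(1+\log b)I_c(\mu,f_2)$. Some $b>1$ is admissible, since $\alpha(c;b\nu)$ is continuous in $b$.

(ii) For any rate $\eta$ with $\alpha(c;\eta)>\alpha(c)$, (11) and continuity give $\limsup_{\Delta\downarrow0}a^*\le\mathrm{kl}(\eta,\lambda)/I_c(\eta,f_1)$. Let $\eta\to\lambda$ through such rates and take $\theta=(\alpha(c;\eta)-\alpha(c))/\sigma^2$. A Taylor expansion gives
$$I_c(\eta,f_1)\ge(1+o(1))\frac{(\alpha')^2(\eta-\lambda)^2}{2\sigma^2},\qquad\mathrm{kl}(\eta,\lambda)=(1+o(1))\frac{(\eta-\lambda)^2}{2\lambda}.$$
Taking the ratio completes the proof. □

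For a linear budget, the central limit theorem of Lambert et al. (2025) has variance $\lambda(\alpha')^2+\sigma^2/a$. The two terms are the input variance and the simulation variance. Theorems 3 and 4(ii) show what this split means when each decision has its own rate. If the simulation variance is the smaller term, the regret is polynomial whenever a competing decision is sufficiently close to optimal.

## 5 QUEUEING EXAMPLES

Consider a first-come-first-served queue that starts each period empty and has light-tailed service times of known distribution, not identically zero. The mean queue length, the mean waiting time and the proportion of late customers are bounded, respectively, by the number of customers, their total service requirement and one. Each therefore satisfies the moment condition of Assumption 1, and still does after a fixed revenue per customer is subtracted. In the first three examples, (1) is the standard point process likelihood.

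**Censoring.** The decision sets the number of servers and waiting places, and customers who find the system full leave unrecorded. Take $d=1$, let $N_1$ count admissions, and let $S_1$ be the time during which the system is not full. The expected number lost is $\lambda-\mathbb E[N_1]$, so a penalty per lost customer is equivalent to a reward per admission. Every decision exposes the single type. By Theorem 1, the matched budget has bounded regret.

**Unobserved balking.** Customers join at an unknown positive rate $\lambda_j$ when $j-1$ others are waiting, for $j\le d$, and do not join longer queues. Here $S_j$ is the time spent with $j-1$ customers waiting. Every staffing level exposes every type, so the regret is again bounded.

**Decision-dependent demand.** Let the arrival rate depend arbitrarily on the staffing level, or on both the staffing level and finitely many queue lengths. Theorem 1 gives $O(\log n)$ regret. Unknown exponential service or abandonment rates can be included as further types. Their exposures are the total busy time and the total waiting time within the period.

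**Nonparametric demand and service.** Now drop the assumption that the service distribution is known, and let each mark consist of an arrival time and a service time. Take $\mathscr C=\mathbb N$, $0\le\beta(c)\to\infty$ and uniformly bounded expected demand, and let $X$ be the mean queue length over the period. Then $X\le|Y|$, so Assumption 2 holds. By the Kiefer–Wolfowitz recursion, adding a customer shortens no waiting time, so Theorem 4(i) applies. Provided that $\beta(c)\ne f_1$ for $c\ne c^{(1)}$, the budget $m_k=k$ has the regret given in Theorem 3(i). The arrival profile and service distribution may change arbitrarily with the number of servers.

## 6 CONCLUSION

When data depend on decisions, the simulation budget controls how much a greedy policy explores. In the shared-rate model with light-tailed outputs, matching simulated counts and exposures to observed ones gives logarithmic regret. No larger multiple does so on every instance. For separate nonparametric Poisson inputs, under the conditions of Theorem 3, the ratio (11) locates the transition to polynomial regret exactly.

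These results are asymptotic, and their constants depend on the instance. We do not claim that the leading constant is the best attainable by any policy. The proofs use independent replications across decisions, so they do not cover common random numbers. Finite-time bounds, and nonparametric inputs that are shared between decisions and censored, remain to be studied.

## A APPENDIX

### Estimates for the nonparametric model

*Proof of Lemma 5.* Fix $c$ and omit it from the notation. Put $y=\ell-\beta(c)>0$ and $L_\mu(\theta)=\mathbb E_\mu[e^{-\theta X}]$. Let $Y_1,\dots,Y_k$ be the observations and $\Pi_k$ their union. Thus $|\Pi_k|$ is Poisson with mean $k\nu(\mathscr Z)$, and $\bar\nu_k$ has mass $|\Pi_k|/k$. We first establish three facts.

**Fact A.** *If $\phi$ is a measurable function of $Y$ with values in $[0,1]$, then $\mathbb P(|\mathbb E_{\bar\nu_k}[\phi]-\mathbb E_\nu[\phi]|>\delta)$ decays exponentially.*

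Given $\Pi_k$, the observation $Y_1$ contains each point independently with probability $1/k$. A simulated period contains each point a Poisson$(1/k)$ number of times. These two laws are within $|\Pi_k|/k^2$ in total variation. This quantity exceeds $\delta/2$ with superexponentially small probability.

By symmetry, $\mathbb E[\phi(Y_1)\mid\Pi_k]$ is the conditional mean of $k^{-1}\sum_i\phi(Y_i)$. Jensen's inequality, used as in Hoeffding (1963), gives
$$\mathbb E\big[\exp\{tk\,\mathbb E[\phi(Y_1)\mid\Pi_k]\}\big]\le\big(\mathbb E_\nu[e^{t\phi}]\big)^k,\qquad t\in\mathbb R.\tag{14}$$
Chernoff's bound proves Fact A.

For a finite partition of $\mathscr Z$, let $\tilde\nu_k$ have density $\bar\nu_k(A)/\nu(A)$ with respect to $\nu$ on each cell $A$. Null cells almost surely contain no data and are ignored. The measures $\tilde\nu_k$ and $\bar\nu_k$ have the same mass.

**Fact B.** *Given $\delta,M>0$ and finitely many functions $\phi$ as above, there is a partition such that, for large $k$,*
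$$\mathbb P\Big(\max_\phi\big|\mathbb E_{\bar\nu_k}[\phi]-\mathbb E_{\tilde\nu_k}[\phi]\big|>\delta\Big)\le e^{-Mk}.$$

Let $\phi'$ be the conditional mean of $\phi$ under $\nu$ given the cell counts, and put $\psi=|\phi-\phi'|$. By martingale convergence, $\mathbb E_\nu[\psi]\to0$ along a refining sequence of partitions that generates the $\sigma$-field.

The likelihood ratio of $\tilde\nu_k$ against $\nu$ depends only on the cell counts, and these counts have the same law under $\tilde\nu_k$ and $\bar\nu_k$. Hence $\mathbb E_{\tilde\nu_k}[\phi]=\mathbb E_{\tilde\nu_k}[\phi']=\mathbb E_{\bar\nu_k}[\phi']$. The difference in question is therefore at most $\mathbb E_{\bar\nu_k}[\psi]\le\mathbb E[\psi(Y_1)\mid\Pi_k]+|\Pi_k|/k^2$. By (14), for $t>0$,
$$\mathbb P\big(\mathbb E[\psi(Y_1)\mid\Pi_k]>\delta/2\big)\le\exp\big\{-k\big(t\delta/2-(e^t-1)\mathbb E_\nu[\psi]\big)\big\}.$$
Choosing $t$ large and then the partition fine proves Fact B.

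**Fact C.** *Given $B,\delta>0$, there are a finite set $\Theta\subset[0,\infty)$ and constants $\delta'>0$ and $m'$ with the following property. If $\mu,\mu'$ have mass at most $B$ and $|L_\mu-L_{\mu'}|\le\delta'$ on $\Theta$, then for $m\ge m'$,*
$$\Big|\frac1m\log\mathbb P_\mu\Big(\sum_{i\le m}X^i\le my\Big)+I(\mu',\ell)\Big|\le\delta.$$

For such measures the second moments of $X$ are uniformly bounded, and $L_\mu\ge\mathbb P_\mu(X=0)\ge e^{-B}$. The supremum in $I(\mu,\ell)=\sup_\theta\{-\theta y-\log L_\mu(\theta)\}$ may therefore be restricted to $\theta\le B/y$. In particular, $I(\mu,\cdot)$ is locally Lipschitz on $(\beta(c),\infty)$, uniformly in $\mu$. The functions $\log L_\mu$ are also uniformly Lipschitz. A fine grid $\Theta$ and a small $\delta'$ thus ensure that $|I(\mu,\ell)-I(\mu',\ell)|\le\delta/2$.

Chernoff's inequality bounds the probability above by $e^{-mI(\mu,\ell)}$. For the lower bound, take $0<\zeta<y/2$. If $\alpha(\mu)\le y-\zeta$, Chebyshev's inequality makes the probability at least $1/2$ for large $m$.

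Otherwise, $-\theta(y-\zeta)-\log L_\mu(\theta)$ has a maximizer $\theta\in(0,2B/y]$. Under the law tilted by $e^{-\theta X}/L_\mu(\theta)$, the output has mean $y-\zeta$ and uniformly bounded variance. Under that law, the sample mean lies in $[y-2\zeta,y]$ with probability at least $1/2$ for large $m$. Undoing the tilt gives
$$\mathbb P_\mu\Big(\sum_{i\le m}X^i\le my\Big)\ge\tfrac12L_\mu(\theta)^me^{m\theta(y-2\zeta)}\ge\tfrac12e^{-m(I(\mu,\ell)+4B\zeta/y)}.$$
Taking $\zeta$ small proves Fact C.

*Part (i).* Given the data, each moment of $X$ is bounded by a polynomial in $|\Pi_k|/k$, whose moments are bounded in $k$. This proves the first claim. By the Marcinkiewicz–Zygmund inequality and (3),
$$\mathbb E\big[|\bar X_{(k)}-\alpha(\bar\nu_k)|^{2r}\big]=O(m_k^{-r})=O(k^{-r}).$$
Outside an event of exponentially small probability, $\bar\nu_k$ has mass at most $\nu(\mathscr Z)+1$. For measures of this mass, truncating $X$ at $t$ changes its mean by at most $C/t$. Fact A, applied to the conditional mean of $\min\{X,t\}/t$ given $Y$, shows that $\mathbb P(|\alpha(\bar\nu_k)-\alpha(\nu)|>\delta)$ decays exponentially for every $\delta>0$. The remaining claims follow from Markov's inequality and the conditional Chebyshev inequality.

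*Part (ii).* For $k\ge1$, all replications are empty with conditional probability $e^{-m_k|\Pi_k|/k}$, so
$$p_k(c,\ell)\ge e^{-m_k|\Pi_k|/k}>0.\tag{15}$$
Also $p_0(c,\ell)=1$. Now apply Fact C with $\mu=\bar\nu_k$, $\mu'=\nu$ and $B=\nu(\mathscr Z)+1$. Its hypothesis fails with exponentially small probability, by Fact A for the functions $\phi(Y)=\mathbb E[e^{-\theta X}\mid Y]$, $\theta\in\Theta$.

*Part (iii).* Write $p_k=p_k(c^{(1)},\ell')$ and $a'=\sup_km_k/k$. By (15), $\mathbb E[p_k^{-2r}]\le e^{Mk}$ for a constant $M>0$ independent of $\ell'$. By the Cauchy–Schwarz inequality, an event of probability at most $2e^{-Mk}$ contributes at most $\sqrt2$ to $\mathbb E[p_k^{-r}]$.

Choose $B$ with $\mathbb P(|\Pi_k|>Bk)\le e^{-Mk}$, and put $\delta=\kappa/(2ra')$. For $\ell'$ close to $f_2$, the Lipschitz property above gives $I(\mu,\ell')\le I(\mu,f_2)+\delta$ for every $\mu$ of mass at most $B$. Apply Fact C at level $\ell'$ with $\mu=\bar\nu_k$ and $\mu'=\tilde\nu_k$, using the partition supplied by Fact B. For large $k$, outside an event of probability at most $2e^{-Mk}$,
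$$p_k^{-r}\le\exp\{rm_k(I(\tilde\nu_k,f_2)+2\delta)\}\le e^{\kappa k}\exp\{\rho kD(\tilde\nu_k\|\nu)\}.$$
Here $\rho$ is any fixed number in $(ra/a^*,1)$, and the second inequality uses (11).

Finally, $kD(\tilde\nu_k\|\nu)=\sum_A\mathrm{kl}(\Pi_k(A),k\nu(A))$ is a sum of a fixed number of independent terms. By the Poisson Chernoff bounds, each term exceeds $z$ with probability at most $2e^{-z}$. Since $\rho<1$, the expectation of $\exp\{\rho kD(\tilde\nu_k\|\nu)\}$ is bounded in $k$. □
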